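# PROGRAMMING UNDER UNCERTAINTY: THE SOLVABILITY OF THE EQUIVALENT CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The equivalent convex program of a linear program under uncertainty may have a finite value which is not attained. We give three necessary and sufficient conditions for attainment. For two stages and fixed matrices, under first moment assumptions, the right-hand side must stay within a bounded distance of an explicit finite union of cones. For two stages and random matrices, the technology matrix being bounded, we determine exactly which matrices make every subsystem with bounded right-hand side, integrably dual feasible costs and finite value solvable. For any finite number of stages and finitely valued matrices, solvability is equivalent to an integrability condition on finitely many conditional essential suprema, formed from an optimal price system. It follows that such a multistage program with bounded right-hand side and finite value always has a bounded optimal policy. The bound depends neither on the costs nor on the distribution, and for integer matrices we find its exact order of growth.

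## I. INTRODUCTION

We start from the two-stage problem in *standard form*,

$$(1)\qquad \begin{array}{ll}\text{Minimize} & cx+E\{qy\}\\ \text{subject to} & Ax=b,\quad Tx+My=\xi,\quad x\ge0,\quad y\ge 0,\end{array}$$

where $x$ is chosen before the random data are seen and $y$ afterwards. For fixed $q,T,M$, Wets [16] reduced (1) to the *equivalent convex program*

$$(2)\qquad \text{Minimize}\quad z(x)=cx+E\{\min\, qy \mid My=\xi-Tx,\ y\ge0\},\qquad x\in K,$$

where $K$ is the set of feasible first decisions. He showed that $z$ is convex and continuous, and that (2) is solvable if and only if some $x^o\in K$ minimizes over $K$ the linear form given by one of its own subgradients [16, (22)–(31)]. This recognizes an optimum once it is found. It does not say for which data an optimum exists.

Williams [18] answered that question for simple recourse, $M=(I,-I)$. Tests for general fixed recourse were given in [17]. As presented in [2, Section 3.1], a finite value is attained if $K$ is bounded or if $z$ is eventually linear in every recession direction of $K$. This covers fixed matrices with compactly supported data, but it is only a sufficient condition. For several stages, the general existence theorems of Pennanen and Perkkiö [8], [9] allow convex integrands. They assume that the recession directions of nonpositive cost form a linear space, a condition which an ordinary linear program does not need and may fail.

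We prove the following results, each for programs with finite value. To our knowledge they are new.

* **Two stages, fixed matrices.** Let $(q,\xi)$ be random, with $E|q|$ and $E|q||\xi|$ finite. Then (1) is solvable if and only if the distance from $\xi$ to a certain finite union of cones is essentially bounded (Theorem (18)). For fixed $q$ this depends on the distribution only through its support. Williams' result is thereby extended to every recourse matrix.
* **Two stages, random matrices.** For bounded $T$ and arbitrary $M$, Theorem (21) characterizes the pairs $(T,M)$ for which all subsystems with bounded right-hand side and integrably dual feasible costs are solvable.
* **Several stages, finitely valued matrices.** Theorem (15) is a necessary and sufficient condition for an optimal policy in $L^p$. It uses an optimal price system, and an example shows that from three stages on no criterion in terms of supports can exist. For bounded right-hand sides and integrable costs the condition always holds (Theorem (16)), without any assumption of linearity, compactness, independence or complete recourse.

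We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the sum norm, and $r^+,r^-$ for positive and negative parts. Transposes are omitted, and $0\cdot(-\infty)=0$. Relations between random variables hold almost surely (a.s.).

Section II studies the feasible policies of a multistage program. Section III contains the solvability theorems and some special cases. The finite-dimensional facts (A1)–(A5) are stated in the Appendix.

## II. THE SOLUTION SET

### A. The Induced Constraints

Let $\mathcal F_0\subset\dots\subset\mathcal F_N$ be σ-fields on a probability space, with $\mathcal F_0$ trivial. Fix $p\in[1,\infty]$, with conjugate exponent $p'$. A *policy* is a random vector $x=(x_0,\dots,x_N)\in L^p$ such that $x_t\in\mathbb R^{n_t}$ is $\mathcal F_t$-measurable, where $n_t\ge1$. We put $x_{<t}=(x_0,\dots,x_{t-1})$. Given $c\in L^{p'}$, consider

$$(3)\qquad \text{Minimize } E\{cx\}\text{ over all policies, subject to } a_ix\ge\xi_i,\quad i\in I.$$

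The set $I$ is finite, and each row belongs to a stage. For a row of stage $t$, the vector $a_i$ is nonrandom and involves only $x_0,\dots,x_t$, and $\xi_i$ is $\mathcal F_t$-measurable with values in $[-\infty,\infty)$.

Where $\xi_i=-\infty$ we say that the row is *absent*. Thus (3) includes adapted random matrices with finitely many values: one writes a row for each value, and makes it absent when that value does not occur. An equation is written as two inequalities.

Let $\sup_t\eta$ denote the conditional essential supremum of $\eta$ given $\mathcal F_t$. It is the a.s. smallest $\mathcal F_t$-measurable extended real variable that is $\ge\eta$; see [1].

We *complete* the system by eliminating $x_N,\dots,x_1$ in turn. Write the rows of stage $t$, including those already added, as

$$G_tx=H_tx_{<t}+W_tx_t\ge g_t .$$

Let $U_t$ contain one generator of each extreme ray of $\{u\ge0\mid uW_t=0\}$. If $t\ge1$, add to stage $t-1$ the *induced rows*

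$$(4)\qquad (uH_t)\,x_{<t}\ \ge\ \sup\nolimits_{t-1}(ug_t),\qquad u\in U_t .$$

The procedure stops if a right-hand side equals $+\infty$ with positive probability. Note that the matrices $G_t$ depend only on the $a_i$.

(5) **Definition:** The system is *regular* if $g_t^+\in L^p$ for $t=N,\dots,0$. In that case we put $K=\{x_0\mid W_0x_0\ge g_0\}$.

(6) **Lemma:** Let $x^k$ be policies with $\liminf_k a_ix^k\ge\xi_i$ for all $i\in I$. Then the corresponding inequality holds for every induced row.

Suppose that it holds for the rows of stage $t$, and let $u\in U_t$. Since $u\ge0$ and $uW_t=0$,

$$\liminf_k\, uH_tx^k_{<t}=\liminf_k\, uG_tx^k\ge ug_t .$$

The left side is $\mathcal F_{t-1}$-measurable, so it is at least $\sup_{t-1}(ug_t)$. The lemma follows by backward induction. ∎

### B. A Feasibility Test

(7) **Proposition:** The following are equivalent.

(a) There is a feasible policy.

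(b) The system is regular, and there are policies $x^k$ with $\liminf_k a_ix^k\ge\xi_i$ for all $i\in I$.

(c) The system is regular and $K\neq\emptyset$.

If they hold, then for every policy $w$ there is a feasible policy $x$ such that

$$(8)\qquad |x-w|\le C\max_t|(g_t-G_tw)^+|\quad\text{a.s.},$$

and such that $x_0=w_0$ if $w_0\in K$. The constant $C$ depends only on the $a_i$.

Assume (a), and apply (6) to a constant sequence. A feasible $x$ then satisfies $g_t\le G_tx$ for $t=N,\dots,0$ in turn, which gives (b).

Assume (b). By (6), $0=\liminf_k uW_0x_0^k\ge ug_0$ for all $u\in U_0$. So $K\ne\emptyset$ by (A1).

Assume (c), and let $w$ be a policy. We construct $x$ forward in time. Suppose that $x_{<t}$ satisfies all rows of the stages before $t$, and put

$$r_t=g_t-H_tx_{<t}-W_tw_t .$$

Then $ur_t\le0$ for all $u\in U_t$. For $t\ge1$ this follows from (4), and for $t=0$ from $K\ne\emptyset$. By (A1) the system $W_tv\ge r_t$ is a.s. solvable. Let $x_t=w_t+v(r_t)$, with $v(\cdot)$ as in (A2). Then $x_t$ is $\mathcal F_t$-measurable, the rows of stage $t$ hold, and

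$$(9)\qquad |x_t-w_t|\le h(W_t)\big(|(g_t-G_tw)^+|+|H_t(x_{<t}-w_{<t})|\big).$$

This yields (8) and the assertion about $x_0$. Regularity and (8) show that $x\in L^p$, so (a) holds. ∎

The next estimate involves only the original rows. On finite scenario trees, proximity bounds that do not depend on the number of scenarios are known from integer programming [3], [6]. Put

$$D=\prod_{t=0}^N(n_t+1).$$

(10) **Proposition:** There is a constant $\kappa$, depending only on the $a_i$, with the following property. If the system is feasible, $\varepsilon\ge0$ is a constant, and a policy $w$ satisfies $a_iw\ge\xi_i-\varepsilon$ for all $i\in I$, then some feasible policy $x$ has $|x-w|\le\kappa\varepsilon$. If the entries of the $a_i$ are integers of absolute value at most $\Delta\geq1$, one can take $\kappa=C\Delta^{D-2}$, with $C$ depending only on $n_0,\dots,n_N$.

Let $\theta_N=1$ and $\theta_{t-1}=m_t\theta_t$, where $m_t\ge1$ bounds $|u|_1$ on $U_t$. We claim that every component of $g_t-G_tw$ is at most $\theta_t\varepsilon$. Indeed, if this holds at stage $t$, then

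$$ug_t\le uH_tw_{<t}+\theta_{t-1}\varepsilon ,\qquad u\in U_t,$$

and the right side is $\mathcal F_{t-1}$-measurable. The first assertion now follows from (8).

In the integer case, choose the generators integral. The entries of $G_t$ are then integers bounded by $\Delta_t=\theta_t\Delta$, and by (A1) we may take $m_t=(n_t+1)!\,\Delta_t^{n_t}$. Hence

$$\Delta_{t-1}=(n_t+1)!\,\Delta_t^{n_t+1},\qquad \Delta_t\le C'\Delta^{D_t},\qquad\text{where } D_t=\prod_{s>t}(n_s+1).$$

Let $n=\sum n_t$ and $\varepsilon_{-1}=\varepsilon/\Delta$, and put $\varepsilon_t=\max(\varepsilon_{t-1},|x_t-w_t|)$. By (9) and (A2),

$$|x_t-w_t|\le n_t!\,\Delta_t^{n_t-1}\big(\Delta_t\varepsilon/\Delta+n\Delta_t\varepsilon_{t-1}\big).$$

So $\varepsilon_t\le(n+1)\,n_t!\,\Delta_t^{n_t}\varepsilon_{t-1}$. Since $\sum_tn_tD_t=D-1$, we obtain $\varepsilon_N\le C\Delta^{D-2}\varepsilon$. ∎

## III. THE EQUIVALENT CONVEX PROGRAM AND ITS SOLVABILITY

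### A. Any Number of Stages

In this part we assume that (3) is feasible and that its value $z^*$ is finite. Let $z(x_0)$ be the infimum of $E\{cx\}$ over the feasible policies with first decision $x_0$. We call (3) *solvable* if it has an optimal policy. The first decision of such a policy minimizes $z$.

We first record the equivalent convex program. Results of this kind go back to [16] and, for several stages, to Olsen [7].

(11) **Proposition:** The set of feasible first decisions is the polyhedron $K$, and $z$ is convex and Lipschitz on $K$.

The first statement follows from (6) and (7), and convexity is clear. Given a feasible policy $w$ and a point $x_0\in K$, replace $w_0$ by $x_0$ and apply (8). This gives a feasible policy that starts at $x_0$ and lies within $C'|x_0-w_0|$ of $w$. Hence $z(x_0)\le z(w_0)+C'E\{|c|_1\}\,|x_0-w_0|$. ∎

Write the rows of the completed system as $a_jx\ge\xi_j$, $j\in J$, where $J\supset I$. A *price system* is a family of nonnegative variables $\pi_j\in L^{p'}$, $j\in J$, with three properties:

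* $\pi_j$ is measurable at the stage of row $j$;
* $\pi_j\xi_j$ is integrable, so that $\pi_j=0$ where the row is absent;
* $E\{cw\}=\sum_jE\{\pi_ja_jw\}$ for every policy $w$.

Every feasible policy $x$ then satisfies

$$(12)\qquad E\{cx\}=\sum_jE\{\pi_j\xi_j\}+\sum_jE\{\pi_j(a_jx-\xi_j)\},$$

and the terms of the last sum are nonnegative. The price system is *optimal* if $\sum_jE\{\pi_j\xi_j\}=z^*$.

The next lemma is a tool, and it combines two known ideas. Integrable prices require the induced constraints to be taken into account [12], [10], and a Lipschitz estimate can replace strict feasibility [15].

(13) **Lemma:** An optimal price system exists, whether or not (3) is solvable.

Let $\gamma=C|c|_1$, with $C$ from (8). For $k=1,2,\dots$ let $\xi^k_j=\max(\xi_j,-k)$, which lies in $L^p$ by regularity. For a policy $w$ and random variables $0\le\lambda_j\le1$, put

$$L_k(w,\lambda)=E\{cw\}+\sum_jE\{\gamma\lambda_j(\xi_j^k-a_jw)\}.$$

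By (8), every policy $w$ satisfies

$$\max_\lambda L_k(w,\lambda)\ \ge\ E\{cw\}+\sum_jE\{\gamma(\xi_j-a_jw)^+\}\ \ge\ z^* .$$

The $\lambda$'s form a weak\* compact convex subset of $L^\infty$. The function $L_k$ is affine in each argument, norm continuous in $w$ and weak\* continuous in $\lambda$. By the minimax theorem [14], $\max_\lambda\inf_wL_k=\inf_w\max_\lambda L_k$. So the compact sets

$$\{\lambda\mid L_k(w,\lambda)\ge z^*\text{ for all }w\}$$

are nonempty. They decrease with $k$, and we take $\lambda$ in their intersection.

Let $\pi_j$ be the conditional expectation of $\gamma\lambda_j$ at the stage of row $j$. Replacing $\gamma\lambda_j$ by $\pi_j$ does not change $L_k$. An affine function of $w$ that is bounded below is constant. This gives the third property of a price system, and also $\sum_jE\{\pi_j\xi_j^k\}\ge z^*$ for all $k$. By monotone convergence each $\pi_j\xi_j$ is integrable and $\sum_jE\{\pi_j\xi_j\}\ge z^*$. The opposite inequality follows from (12). ∎

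Given an optimal price system, form the system

$$(14)\qquad a_jx\ge\xi_j,\quad -a_jx\ge\eta_j\quad(j\in J),\qquad\text{where }\eta_j=\begin{cases}-\xi_j&\text{if }\pi_j>0,\\-\infty&\text{if }\pi_j=0.\end{cases}$$

It is again of the type considered in Section II.

(15) **Theorem:** Let (3) have a finite value, and let $\pi$ be any optimal price system. Then (3) is solvable if and only if the system (14) is regular.

By (12), the optimal policies of (3) are exactly the feasible policies of (14). If there is one, then (14) is regular by (7).

Conversely, let $x^k$ be a minimizing sequence for (3). By (12), $\pi_j(a_jx^k-\xi_j)\to0$ in $L^1$ for every $j$. Along a subsequence the convergence is almost sure. Then $\liminf_k a_jx^k\ge\xi_j$ and $\liminf_k(-a_jx^k)\ge\eta_j$. If (14) is regular, it therefore satisfies condition (b) of (7), and it has a feasible policy. ∎

So the only obstruction to solvability is that one of finitely many right-hand sides in the completion of (14) has a positive part outside $L^p$. With bounded right-hand sides this cannot happen.

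(16) **Theorem:** Suppose that (3) has a finite value and that all finite values of the $\xi_i$, $i\in I$, lie in $[-\rho,\rho]$. Then there is an optimal policy with
$$|x|\le\kappa\rho\quad\text{a.s.},$$
where $\kappa$ depends only on the $a_i$. For integer rows with entries bounded by an integer $\Delta\ge1$, one can take $\kappa=C(n_0,\dots,n_N)\,\Delta^{D-2}$. In the class (3), the exponent $D-2$ is best possible for all $n_0,\dots,n_N$.

Note that with $p=\infty$ the costs need only be integrable.

Let $\eta$ take its values in $\{-\infty\}\cup[-r,r]$. Then so does $\sup_t\eta$. Indeed, on the $\mathcal F_t$-measurable event $\{\sup_t\eta<-r\}$ we have $\eta=-\infty$, so $\sup_t\eta=-\infty$ there by minimality. Thus completion preserves the boundedness of the finite values of the right-hand sides. Apply this first to (3) and then to (14). It follows that (14) is regular, and (15) gives an optimal policy $x$.

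Now consider the following system for a policy $d$:

$$0\le a_id\le a_ix-\xi_i\quad\text{where }\xi_i>-\infty,\qquad i\in I.$$

It has the solution $d=0$, and $d=x$ violates each row by at most $\rho$. By (10), applied to the rows $\pm a_i$, it has a solution $d$ with $|x-d|\le\kappa\rho$. Both $x-d$ and $x+d$ are feasible for (3), and their costs average to $z^*$. Hence $x-d$ is optimal.

For sharpness we use the arrangement of a bidiagonal matrix in stages from [5, Lemma 1 and Theorem 3]. Place variables $X_1,\dots,X_{D-1}$ in a line. Stage 0 decides $n_0$ of them, chosen so as to cut the rest into $n_0+1$ equal blocks. A block is selected uniformly at random, stage 1 decides $n_1$ of its variables in the same way, and so on. The last block has $n_N$ variables, which are decided at stage $N$.

Each $X_k$ belongs to one node of the resulting tree, and $X_k,X_{k+1}$ always lie on a common scenario. Impose each of the constraints $X_1\ge1$ and $X_{k+1}\ge\Delta X_k$ on the scenarios containing its variables, and take $c=0$. This program is feasible with $\rho=1$, and every feasible policy has $X_{D-1}\ge\Delta^{D-2}$. ∎

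### B. Two Stages, Fixed Matrices

For two stages, solvability can be decided without an optimal price system. We return to (1). Let $A,b,c,T,M$ be fixed, and let $(q,\xi)$ be random with $E|q|$ and $E|q||\xi|$ finite. Assume that (2) has a finite value. Put $z=+\infty$ off $K$, and

$$\varphi(t)=\inf\{qy\mid My=t,\ y\ge0\},\qquad \Pi=\{\pi\mid \pi M\le q\}.$$

Since the value is finite, $\Pi\ne\emptyset$ a.s. Hence $\varphi(t)=\sup_{\pi\in\Pi}\pi t$, and (A2) gives $|\varphi(t)|\le C|q||t|$ wherever $\varphi$ is finite. The random functions used in this part are semialgebraic in $(q,t)$, hence measurable.

Let $z_0$ be the objective obtained by putting $b=0$ and $\xi=0$:

$$z_0(d)=cd+E\varphi(-Td)\quad\text{if }Ad=0,\ d\ge0,\qquad z_0(d)=+\infty\quad\text{otherwise}.$$

Sublinearity of $\varphi$ gives $z(x+sd)\le z(x)+sz_0(d)$ for $s>0$. Since $z$ is bounded below, $z_0\ge0$, and $R=\{d\mid z_0(d)=0\}$ is a convex cone. Fix any $d$ in the relative interior of $R$, put $\delta=-Td$, and define

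$$(17)\qquad F=\{\pi\in\Pi\mid\pi\delta=\varphi(\delta)\},\qquad S=\{t\mid \pi t=\varphi(t)\text{ for some }\pi\in F\}.$$

The set $F$ is a nonempty face of $\Pi$. By complementary slackness, $S$ is the union over $\pi\in F$ of the cones generated by the columns $M_j$ with $\pi M_j=q_j$. So $S$ is a finite union of polyhedral cones, in general not convex. It is random only through $q$, and it does not involve $b$ or $\xi$. For fixed $q$, the cone $R$ is the projection of the optimal set of one homogeneous linear program.

(18) **Theorem:** Under the assumptions of this part, the following are equivalent.

(a) Problem (2) is solvable.

(b) There is a constant vector $\chi$ such that $\xi-\chi\in S$ a.s.

(c) The distance from $\xi$ to $S$ is essentially bounded.

For fixed $q$, the problem is thus solvable if and only if the support of $\xi$ lies in a translate of $S$.

The proof relaxes the problem along $d$, solves the relaxed problem, and returns along $d$. This scheme is classical in convex programming; compare [11, Section 27]. The work lies in returning by a step that does not depend on the outcome.

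Put $\psi(t)=\sup_{\pi\in F}\pi t$. Then $\psi\le\varphi$, and $\psi(t+s\delta)=\psi(t)+s\varphi(\delta)$ for all real $s$.

(19) **Lemma:** For every $r\ge0$ there is a nonrandom $\lambda(r)$ such that, a.s.,
$$\varphi(t+\lambda\delta)=\psi(t+\lambda\delta)$$
whenever $\psi(t)<\infty$, $\operatorname{dist}(t,S)\le r$ and $\lambda\ge\lambda(r)$.

Let $B$ be the largest support of an optimal solution of the program defining $\varphi(\delta)$. For each of the finitely many sets $B$ that can occur, fix a vector $e^B\ge0$ with support $B$ and $Me^B=\delta$. By complementary slackness,

$$F=\{\pi\in\Pi\mid\pi M_j=q_j\text{ for }j\in B\}.$$

Hence $qe^B=\varphi(\delta)$ and, by duality,

$$\psi(t)=\inf\{qy\mid My=t,\ y_j\ge0\text{ for }j\notin B\}.$$

Take $t'\in S$ with $|t-t'|\le r$. Since $\psi(t')=\varphi(t')$, the last program has an optimal solution $y'\ge0$ at $t'$. By (A3) it has an optimal solution $y$ at $t$ with $|y-y'|\le Cr$, where $C$ depends only on $M$. Therefore $y+\lambda e^B\ge0$ for all $\lambda$ above a threshold that depends only on $r$, $M$ and the vectors $e^B$. For such $\lambda$,

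$$\varphi(t+\lambda\delta)\le q(y+\lambda e^B)=\psi(t)+\lambda\varphi(\delta)=\psi(t+\lambda\delta).\qquad∎$$

We now prove (18). Let $x$ be optimal, and put $t=\xi-Tx$. We have $\varphi(t+\delta)\le\varphi(t)+\varphi(\delta)$, while $z(x+d)\ge z(x)=z(x)+z_0(d)$. So $\varphi(t+\delta)=\varphi(t)+\varphi(\delta)$ a.s. A vector $\pi\in\Pi$ that is optimal for $t+\delta$ is then optimal for both $t$ and $\delta$. Hence $t\in S$, which is (b) with $\chi=Tx$. Clearly (b) implies (c).

Assume (c). Define

$$\tilde z(x)=cx+E\psi(\xi-Tx)\quad\text{if }Ax=b\text{ and }x_i\ge0\text{ for all }i\text{ with }d_i=0,$$

and $\tilde z(x)=+\infty$ otherwise. Then $\tilde z\le z$. By (A2), $F$ contains a point of norm at most $C|q|$, so $\psi(t)\ge-C'|q||t|$. By Fatou's lemma, $\tilde z$ is a closed proper convex function.

Since $\psi$ is closed and sublinear, the quotients $[\psi(t+st')-\psi(t)]/s$ increase to $\psi(t')$ as $s\to\infty$, whenever $\psi(t)$ is finite. By monotone convergence, the recession function $\tilde z_0$ of $\tilde z$ is obtained by putting $b=0$ and $\xi=0$ in the definition of $\tilde z$. We have $\tilde z_0\le z_0$. Both $\tilde z$ and $\tilde z_0$ are unchanged under translation by real multiples of $d$.

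Suppose $\tilde z_0(d')\le0$. Then $\psi(-Td')<\infty$ a.s. Since $0\in S$, Lemma (19) applies to $t=-Td'$ with $r=|Td'|$. For large $\lambda$ we have $d'+\lambda d\ge0$ and

$$z_0(d'+\lambda d)=\tilde z_0(d'+\lambda d)=\tilde z_0(d')\le0 .$$

So $d'$ lies in the linear span of $R$. As $d$ is relatively interior to $R$, we have $\mu d-d'\in R$ for large $\mu$. Thus

$$\tilde z_0(-d')=\tilde z_0(\mu d-d')\le z_0(\mu d-d')=0 .$$

By (A5), $\tilde z$ attains its minimum at some point $\bar x$.

Finally, $\psi(\xi-T\bar x)<\infty$ a.s., and by (c) the distance from $\xi-T\bar x$ to $S$ is essentially bounded. For large $\lambda$ we have $\bar x+\lambda d\ge0$, and (19) gives

$$z(\bar x+\lambda d)=\tilde z(\bar x+\lambda d)=\tilde z(\bar x)\le\inf z .$$

This proves (a). ∎

### C. Two Stages, Random Matrices

By (16), finitely valued matrices and a bounded right-hand side guarantee that a finite value is attained. For two stages we now find exactly how far the hypothesis on the matrices can be relaxed.

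Let $(T,M)$ be random matrices, with $T$ essentially bounded. Sign constraints on $y$ are counted among the rows. Consider

$$(20)\qquad \text{Minimize } z(x)=cx+E\,Q(x),\quad x\in K_1,\qquad Q(x)=\inf\{qy\mid Tx+My\ge\xi\}.$$

Here $c$ is a fixed vector. The data $(c,K_1,q,\xi)$ are *admissible* if:

* $K_1$ is a polyhedron;
* the components of $\xi$ take values in $\{-\infty\}\cup[-\rho,\rho]$ for some $\rho$;
* $q=\pi M$ for some integrable $\pi\ge0$ that vanishes on the absent rows.

The second condition means that we consider all subsystems, and the necessity proof below uses this freedom. The third is dual feasibility of the second stage with integrable multipliers. It gives the integrable lower bound $Q(x)\ge\pi(\xi-Tx)$. As $Q$ is a.s. polyhedral, $z$ is convex and, by Fatou's lemma, lower semicontinuous.

A *circuit* of $M$ is a vector $u$ of minimal support subject to $uM=0$ and $|u|_1=1$. It is *mixed* if it has entries of both signs. There is at most one circuit with a given sign pattern, and it depends measurably on $M$.

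(21) **Theorem:** The following are equivalent.

(a) For all admissible data for which the value of (20) is finite, the value is attained.

(b) There are finitely many nonrandom lines through the origin, and a constant $\varepsilon>0$, such that a.s. the following holds. For every circuit $u$ of $M$, the vector $uT$ lies on one of the lines. For every mixed circuit, either $uT=0$ or $|uT|\ge\varepsilon$.

*Sufficiency of (b).* Include the inequalities of $K_1$ among the rows, with zero coefficients for $y$. The only new circuits are the signed unit vectors of these rows. They are not mixed, so (b) still holds after finitely many lines are added. Let $\mathcal L$ be the finite set of vectors of norm one on the lines, and fix $x^o$ with $z(x^o)<\infty$.

Let $z(x)<\infty$. For almost every outcome take an optimal $y$, and let $\sigma=Tx+My-\xi\ge0$ be the slack of the rows that are present. We claim that there is a constant $\beta_0\ge0$, independent of $x$, such that a.s.

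$$(22)\qquad u^+\sigma\ \ge\ |uT|\,(\ell x-\beta_0)^+,\qquad \ell=uT/|uT|,$$

for every circuit $u$ supported on those rows and having $uT\ne0$.

Put $\beta=u\xi/|uT|$. Then $u\sigma=|uT|(\ell x-\beta)$ and $u^+\sigma\ge(u\sigma)^+$. There are three cases.

* If $u$ is mixed, then $\beta\le\rho/\varepsilon$.
* If $u\ge0$, the feasibility of $x^o$ gives $\beta\le\ell x^o$.
* If $u\le0$, the feasibility of $x$ gives $\ell x\le\beta$. There are finitely many pairs consisting of a sign pattern and a vector $\ell\in\mathcal L$. For each pair that occurs in this case with positive probability, $\ell x$ is at most the essential infimum of $\beta$ on the event where it occurs. This bound is finite and independent of $x$. So the right side of (22) vanishes if $\beta_0$ is large enough.

This proves the claim.

The system $\ell d\le(\ell x-\beta_0)^+$, $\ell\in\mathcal L$, has the solution $d=0$, and $d=x$ violates it by at most $\beta_0$. By (A2) it has a solution $d$ with $|x-d|\le h\beta_0$, where $h$ depends only on $\mathcal L$. By (22), $uTd\le u^+\sigma$ for every circuit supported on the rows that are present. So (A4) gives, for almost every outcome, a vector $e$ such that

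$$0\le Td+Me\le\sigma$$

on these rows. Then $y-e$ is a feasible recourse for $x-d$, and $y+se$ is one for $x+sd$, for every $s>0$. Hence $sQ(x-d)+Q(x+sd)\le(s+1)Q(x)$ a.s. Taking expectations,

$$s\,z(x-d)+z(x+sd)\le(s+1)\,z(x).$$

Since $z$ is bounded below, dividing by $s$ and letting $s\to\infty$ gives $z(x-d)\le z(x)$. The infimum of $z$ therefore equals its infimum over the ball of radius $h\beta_0$, where it is attained by lower semicontinuity.

*Necessity of (b).* If (b) fails, it fails for the circuits $u$ of one sign pattern. Let $a=uT$ where this pattern occurs, and $a=0$ elsewhere. One of two situations arises.

(i) The distribution of the Euclidean direction of $a$ on $\{a\ne0\}$ has infinite support. Let $\bar a$ be an accumulation point of this support. Among the vectors of an orthonormal basis of $\bar a^\perp$ and their negatives, there is a $v$ such that support points $a'$ with $a'v>0$ come arbitrarily close to $\bar a$. The event $\Gamma=\{0<av<a\bar a\}$ then has positive probability, and on it $\tau=av/a\bar a$ has essential infimum zero. Since $a$ is bounded, so has $av$.

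(ii) The pattern is mixed, and $P(0<|a|<\varepsilon)>0$ for every $\varepsilon>0$. Then there is a signed coordinate vector $v$ such that $\Gamma=\{av>0\}$ has positive probability and $av$ has essential infimum zero on it.

On $\Gamma$ keep only the rows in the support of $u$, and off $\Gamma$ make all rows absent. By minimality of the support, the range of the retained part of $M$ is $u^\perp$. So on $\Gamma$ the possible slacks are exactly the vectors $\sigma\ge0$ with $u\sigma=ax-u\xi$.

Suppose that the pattern is mixed. On the retained rows let $\xi_i=\operatorname{sign}u_i$, so that $u\xi=1$. Take

$$\pi=1_\Gamma u^-,\qquad q=\pi M,\qquad c=E\{\pi T\},\qquad K_1=\{sv\mid s\ge0\}.$$

These data are admissible. On $\Gamma$ we have $qy=\pi(\sigma+\xi-Tx)$, and the minimum of $u^-\sigma$ is $(1-ax)^+$. Therefore

$$z(sv)=E\{\pi\xi\}+E\{1_\Gamma(1-s\,av)^+\}.$$

The last term is positive for every $s$ and tends to zero as $s\to\infty$. The value is finite and is not attained.

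Suppose that the pattern is not mixed. Then we are in situation (i), and by replacing $u$ with $-u$ at the outset we may assume $u\ge0$. On the retained rows let $\xi_i=(a\bar a)\sqrt\tau$. Take $q=0$ and $c=\bar a$, and let $K_1$ be the plane of all $x=r\bar a+sv$. The problem is to minimize $r$ subject to

$$r+s\tau\ge\sqrt\tau\quad\text{a.s. on }\Gamma .$$

Every $r>0$ is feasible, with $s=1/(4r)$. No $r\le0$ is feasible, since it would require $s\ge\tau^{-1/2}$ a.s. on $\Gamma$. The value is zero and is not attained. ∎

### D. Special Cases

**1. Simple recourse.** Let $M=(I,-I)$ in (1), with fixed costs $q=(q',q'')$ such that $q'+q''>0$. Then $\Pi=\prod_i[-q_i'',q_i']$ and $S=\{t\mid t_i\delta_i\ge0\text{ for all }i\}$. By (18), a finite value is attained if and only if $\xi_i$ is bounded above whenever $(Td)_i>0$ and bounded below whenever $(Td)_i<0$. This is the case treated by Williams [18].

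**2. The convex hull of the support does not decide.** Let $x\ge0$ be a scalar, $c=0$ and $Tx=(0,x)$. Let $M$ have the columns $(1,1)$, $(-1,1)$, $(0,-1)$, with $q=(1,1,0)$. Then $\varphi(t)=\max(|t_1|,t_2)$. We may take $d=1$, and $S=\{t\mid t_2\le|t_1|\}$.

Let $\xi$ be integrable. The problem is solvable if the support of $\xi$ is $\{t_2=|t_1|\}$, and it is not solvable if the support is $\{t_2\ge|t_1|\}$. These sets have the same convex hull. So the support cannot be replaced by its convex hull here, as it is in the discussion of feasibility in [16].

**3. With three stages the support does not decide.** Let $\eta,\alpha,\beta$ be independent exponential variables with rates $1,\mu,\nu$. We observe $\eta$ at stage 1 and $\alpha,\beta$ at stage 2. With $p=1$, consider

$$\text{Minimize } E\{(\alpha-x_1)^++(\beta-\eta+x_1)^+\}\quad\text{subject to } x_0\ge2x_1-\eta .$$

This has the form (3), the two positive parts being the decisions of stage 2.

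Without the constraint, the unique optimal choice is $x_1=\nu\eta/(\mu+\nu)$. By dominated convergence its cost is approached as $x_0\to\infty$. So the problem is solvable if and only if $(\nu-\mu)\eta/(\mu+\nu)$ is bounded above, that is, if and only if $\nu\le\mu$. Yet the distributions of the data have the same null sets for all $\mu,\nu>0$.

**4. Random yields.** In (20) let the rows be $\tau_iT_ix+y_i\ge\xi_i$ and $y_i\ge0$, with fixed vectors $T_i\ne0$ and bounded random yields $\tau_i\ge0$. Each circuit pairs the two rows containing one $y_i$. It is mixed, and $uT=\pm\tau_iT_i/2$. So the conditions of (21) hold exactly when the nonzero yields are essentially bounded away from zero. The matrices may thus have a continuous distribution.

## Appendix

The following facts are classical. Let $W$ be a matrix with $k\geq1$ columns. The *integer case* is that in which its entries are integers of absolute value at most $\Delta\ge1$. In (A1) and (A2), the components of $r$ lie in $[-\infty,\infty)$.

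(A1) **Lemma:** Let $U$ contain one generator of each extreme ray of $\{u\ge0\mid uW=0\}$. Then $Wv\ge r$ is solvable if and only if $ur\le0$ for all $u\in U$. In the integer case the generators can be chosen integral, with $|u|_1\le(k+1)!\,\Delta^k$.

Apply Farkas' lemma to the rows with finite right-hand side. The vectors $u$ supported on these rows form a face of the cone, and this face is generated by members of $U$. The support of an extreme ray consists of $s+1$ rows of rank $s\le k$. By Cramer's rule, the nonzero entries of a generator can be taken to be absolute values of minors of order $s$. ∎

(A2) **Lemma** (Hoffman [4])**:** There is a constant $h(W)$ such that $Wv\ge r$, when solvable, has a solution $v(r)$ with $|v(r)|\le h(W)|r^+|$. The map $v(\cdot)$ can be chosen Borel. In the integer case one can take $h(W)=k!\,\Delta^{k-1}$.

Delete the absent rows. By duality,

$$\min\{|v|\mid Wv\ge r\}=\max\{\lambda r\mid\lambda\ge0,\ |\lambda W|_1\le1\}.$$

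Keeping $\lambda W$ fixed and passing to a basic solution, we may assume that an optimal $\lambda$ is supported on linearly independent rows. Then $|\lambda|_1\le k\omega$, where $\omega$ bounds the entries of the inverses of the nonsingular square submatrices of $W$. In the integer case we can take $\omega=(k-1)!\,\Delta^{k-1}$.

Among the solutions that obey the bound, let $v(r)$ be the one of least Euclidean norm. For each set of absent rows it is a semialgebraic function of $r$, hence Borel. ∎

(A3) **Lemma** [13, Theorem 10.5]**:** There is a constant $C(W)$, independent of $q$, with the following property. If $\min\{qv\mid Wv\ge r\}$ and $\min\{qv\mid Wv\ge r'\}$ are both finite, then every optimal solution of one lies within $C(W)|r-r'|$ of an optimal solution of the other.

(A4) **Lemma:** Let $\sigma\ge0$. There is a vector $e$ with $0\le f+We\le\sigma$ if and only if $uf\le u^+\sigma$ for every circuit $u$ of $W$.

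This is [11, Theorem 22.6], applied to the range of $W$ and the intervals $[-f_i,\sigma_i-f_i]$.

(A5) **Lemma** [11, Theorem 27.1(b)]**:** Let $f$ be a closed proper convex function on $\mathbb R^n$, with recession function $f_0$. If $f_0(d)\le0$ implies $f_0(-d)\le0$ for every $d$, then $f$ attains its infimum.
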